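\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
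\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\zs}{\mathbf{z}^\star}
\newcommand{\sst}{\sigma_\star}
\newcommand{\gtil}{\widetilde G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}

\title{Uniqueness Suffices: Asymptotically Efficient Last Iterates for Stochastic Monotone Variational Inequalities with Multi-Point Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal leading term of the KKT residual for stochastic monotone variational inequalities in $\R^d$ with a unique solution. The oracle is unbiased and Lipschitz in mean square, and one sample may be evaluated at several points. We give an anytime, single-loop Halpern-type algorithm that uses one sample and three evaluations per iteration. Its residual at iteration $t$ equals the negative average of the oracle noise at the solution, up to $o(t^{-1/2})$ in $L^2$. The residual is therefore asymptotically Gaussian, with mean square $(\sst^2+o(1))/t$, where $\sst^2$ is the variance at the solution. A local minimax lower bound shows that this limit is optimal among all estimators. No strong monotonicity, error bound, differentiability or strict complementarity is needed. When there are several solutions, the upper bound holds up to a factor that can be set arbitrarily close to one. Finally, sharing samples is necessary: every algorithm that evaluates each sample only once fails to have a mean-square residual of $O(1/t)$ on some scalar problem with a unique solution.
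\end{abstract}

\section{Introduction}
We study how accurately an online method can solve the inclusion
\begin{equation}\label{eq:inc}
0\in G(\zs)+\partial r(\zs),\qquad G(\bz)=\E\,\gtil(\bz,\xi),
\end{equation}
from $t$ samples of $\xi$. Here $G\colon\R^d\to\R^d$ is monotone and $r$ is proper, closed and convex. Monotone variational inequalities (VIs) and smooth convex-concave min-max problems have this form. A basic example is the Lagrangian of a linearly constrained convex program,
\[
\min_{\bx}\max_{\by\ge0}\ f(\bx)+\ip{A\bx-\bb}{\by}.
\]
It is linear in $\by$, so its operator is never strongly monotone. Sampling rows or columns of $A$ gives an oracle in which one sample can be evaluated at several points.

For such oracles, Kim and Alacaoglu \cite{KA26} and Lee and Kim \cite{LK26} recently obtained a last-iterate residual of order $t^{-1/2}$ with anytime, single-loop methods. The exponent is optimal, but the Lipschitz constant and the initial distance stay in the leading term forever. This is a property of the algorithms themselves. On the noiseless problem $G(z)=z$, Algorithm~2 of \cite{KA26} has $\sqrt t\,G(z_t)\to Hz_0$, where $H$ is its step size constant. See also \cite[Appendix B.4]{LK26}.

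For well-conditioned problems, stochastic approximation offers much more. The initial point is forgotten, and the leading error is the smallest that any estimator can have \cite{PJ92}. This property is called \emph{asymptotic efficiency}. We show that, with a multi-point oracle, monotonicity and uniqueness of the solution are enough to obtain it.

\paragraph{Optimality measures.}
A proximal method produces a point $\bz$ together with a subgradient $\bs\in\partial r(\bz)$. We call $G(\bz)+\bs$ the \emph{KKT residual}, or simply the residual. This is the quantity bounded in \cite[Section 3]{KA26}. Its norm dominates the tangent residual $\min_{\bs\in\partial r(\bz)}\|G(\bz)+\bs\|$ and the gradient mapping norm, and all three agree when $r=0$. When $r$ is the indicator $\delta_Z$ of a compact convex set, we also use $\gap(\bz)=\max_{\bu\in Z}\ip{G(\bz)}{\bz-\bu}$.

\begin{table}[t]
\centering\scriptsize
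\begin{tabular}{lllll}
\toprule
\textbf{Method}&\textbf{Constraints}&\textbf{Oracle}&\textbf{Main structural condition}&\textbf{Leading term}\\
\midrule
\cite{PJ92}&no&single-call&stable Jacobian at the solution&efficient\\
\cite{DR21,DDJ24}&yes&single-call&smooth active manifold, curvature along it&efficient\\
\cite{LMWJ22}&no&multi-point&strongly convex minimization&efficient\\
\cite{KA26,LK26}&yes&multi-point&monotone&depends on $\Lambda$ and $\|\bz_0-\zs\|$\\
\midrule
Theorem \ref{th:main}(ii)&yes&multi-point&monotone&at most $(1+\epsilon)\sst/\sqrt t$\\
Theorem \ref{th:main}(iii)&yes&multi-point&monotone, unique solution&$\sst/\sqrt t$, efficient\\
\bottomrule
\end{tabular}
\caption{\small Leading terms of online methods. The constants $\Lambda$ and $\sst$ are defined in Section \ref{sec:asp}, and $\epsilon>0$ is chosen by the user.}
\end{table}

\paragraph{Related works.}
Worst-case residual bounds for \eqref{eq:inc} are well developed. Recursive regularization \cite{AZ18} gives complexity $\widetilde O(\varepsilon^{-2})$ without sharing samples \cite{CL24,Ala26,JLZ26}, and a logarithmic factor is needed in that model \cite{FSS19}. The methods of \cite{KA26,LK26} combine Halpern anchoring \cite{Hal67} with the STORM estimator \cite{CO19} to reach $O(\varepsilon^{-2})$.

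The efficiency results known to us assume some nondegeneracy. Polyak and Juditsky \cite{PJ92} need a Jacobian whose eigenvalues have positive real parts, which excludes unconstrained bilinear games. Duchi and Ruan \cite{DR21} and Davis, Drusvyatskiy and Jiang \cite{DDJ24} treat constraints, and the latter also treat VIs. They assume a smooth active manifold, which for nonlinear programs involves strict complementarity, and curvature along it. These works use a single-call oracle, and some allow nonmonotone operators, so our results do not contain theirs.

The closest efficiency result is ROOT-SGD \cite{LMWJ22}. It uses the same estimator as we do and obtains the leading term $\sst^2/t$ for the squared gradient in unconstrained strongly convex minimization. An extension to contractions is in \cite{MKW22}. For the offline sample average approximation, King and Rockafellar \cite{KR93} derived limit laws that may be non-Gaussian.

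\paragraph{Context and Contributions.}
Sharper dependence on the problem constants is raised as a direction in \cite[Section 5]{KA26} and \cite[Section 8]{LK26}. We address it for each fixed problem as $t\to\infty$. Under the assumptions of Section \ref{sec:asp}, which are those of \cite[Theorem 3.2]{KA26}, we prove the following.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item If the solution is unique, the residual of our algorithm satisfies a central limit theorem, and its mean square is $(\sst^2+o(1))/t$. Without uniqueness we obtain the upper bound up to a factor arbitrarily close to one. A finite-time $O(t^{-1/2})$ bound holds in both cases (Theorem \ref{th:main}).
\item If the solution is unique, no estimator, online or offline, has a smaller local minimax risk for the KKT residual (Theorem \ref{th:lam}).
\item If the solution map also has a local expansion, the last iterate has an explicit limit law. This covers invertible skew-symmetric Jacobians, failure of strict complementarity, and vanishing Jacobians (Corollary \ref{cor:iter}).
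\item No single-call algorithm has a mean-square residual of $O(1/t)$ on every problem with a unique solution, even if the constant may depend on the problem (Theorem \ref{th:single}).
\end{itemize}
The new algorithmic ingredient is an anchoring weight that \emph{increases} as the iterate approaches the anchor.

\subsection{Assumptions}\label{sec:asp}
\begin{assumption}\label{asp:1}
The operator $G\colon\R^d\to\R^d$ is monotone, $r$ is proper, closed and convex, and the solution set $S$ of \eqref{eq:inc} is nonempty.
\end{assumption}
\begin{assumption}\label{asp:2}
The samples $\xi_0,\xi_1,\dots$ are i.i.d.\ with law $P$, and each can be evaluated at several points. The map $\gtil$ is jointly measurable, $\E\gtil(\bz,\xi)=G(\bz)$, and $\E\|\gtil(\bz_0,\xi)\|^2<\infty$ at the initial point $\bz_0$. For a known $\Lambda>0$,
\[
\E\|\gtil(\bx,\xi)-\gtil(\by,\xi)\|^2\le\Lambda^2\|\bx-\by\|^2\qquad\text{for all }\bx,\by.
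\]
\end{assumption}
The sampled operators need not be monotone, and the variance and $\dom r$ may be unbounded. By Jensen's inequality $G$ is $\Lambda$-Lipschitz. Hence $G+\partial r$ is maximally monotone, and $S$ is closed and convex.

\paragraph{Notation.}
Let $\zs$ be the projection of $\bz_0$ onto $S$ and let $D=\|\bz_0-\zs\|$. We write $\Lt{X}=(\E\|X\|^2)^{1/2}$. The noise $\nu(\bz,\xi)=\gtil(\bz,\xi)-G(\bz)$ satisfies $\Lt{\nu(\bx,\xi)-\nu(\by,\xi)}\le\Lambda\|\bx-\by\|$. Set
\[
\nu_t=\nu(\zs,\xi_t),\qquad \Sigma_\star=\E[\nu_1\nu_1^\top],\qquad \sst^2=\tr\Sigma_\star,\qquad \bW_t=\frac1{\sqrt t}\sum_{k=1}^t\nu_k,\qquad \bW\sim\mathcal N(0,\Sigma_\star).
\]
Expectation conditional on $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$ is $\E_t$, convergence in law is $\Rightarrow$, and $C$ denotes absolute constants. We use that $\prox_{\eta r}$ is nonexpansive, and that $\bz=\prox_{\eta r}(\bz+\eta\bs)$ if and only if $\bs\in\partial r(\bz)$.

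\section{A Halpern Method with a Distance-Dependent Weight}\label{sec:alg}
Algorithm \ref{alg:1} couples the two methods of \cite{KA26}. The sequence $\bx_t$ is their single-call method, and its only role is to supply an anchor $\by_t$. The anchor changes at the \emph{refresh times} $t_0,2t_0,4t_0,\dots$. The output $\bz_t$ follows a STORM--Halpern update, with a weight $\beta_t$ that depends on $\|\bz_t-\by_t\|$. Moving the anchor is a familiar idea from recursive regularization \cite{AZ18,CL24}.

\begin{algorithm}[h]
\caption{STORM--Halpern with a distance-dependent weight}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $\bz_0\in\dom r$, an integer $a\ge16$, and any $\ell>0$. Set $t_0=32a$, $\eta_t=\frac1{8\Lambda\sqrt t}$, $\gamma_t=\frac1{3\Lambda(t+2)^{3/4}}$.
\STATE $\bx_1=\bz_1=\prox_{\gamma_0r}(\bz_0-\gamma_0\gtil(\bz_0,\xi_0))$, \ $\bs_1=(\bz_0-\bz_1)/\gamma_0-\gtil(\bz_0,\xi_0)$, \ $\bv_0=0$
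\FOR{$t=1,2,\dots$}
\STATE Draw $\xi_t$ and set $\bx_{t+1}=\prox_{\gamma_tr}\big(\frac t{t+2}\bx_t+\frac2{t+2}\bz_0-\gamma_t\gtil(\bx_t,\xi_t)\big)$
\STATE $\bv_t=\gtil(\bz_t,\xi_t)+(1-\frac1t)\big(\bv_{t-1}-\gtil(\bz_{t-1},\xi_t)\big)$
\IF{$t<t_0$}
\STATE $(\bz_{t+1},\bs_{t+1})=(\bz_t,\bs_t)$
\ELSE
\STATE $\by_t=\bx_T$ and $m_t=\sqrt T$, where $T$ is the largest refresh time with $T\le t$
\STATE $\beta_t=\frac1t\big(a+\min\{m_t,\sqrt{\ell/\|\bz_t-\by_t\|}\}\big)$, with the convention $\ell/0=\infty$
\STATE $\bu_t=(1-\beta_t)\bz_t+\beta_t\by_t-\eta_t\bv_t$, \ $\bz_{t+1}=\prox_{\eta_tr}(\bu_t)$, \ $\bs_{t+1}=(\bu_t-\bz_{t+1})/\eta_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pair $(\bz_t,\bs_t)$ depends on $t$ samples and satisfies $\bs_t\in\partial r(\bz_t)$. Our main result is proved in Appendix \ref{app:main}.

\begin{theorem}\label{th:main}
Under Assumptions \ref{asp:1} and \ref{asp:2}, Algorithm \ref{alg:1} has the following properties.
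\begin{enumerate}[label=(\roman*)]
\item For every $t\ge1$, \ $\Lt{G(\bz_t)+\bs_t}\le Ca(\sst+\Lambda D+\Lambda\ell)/\sqrt t$.
\item $\limsup_{t\to\infty}\sqrt t\,\Lt{G(\bz_t)+\bs_t}\le(1+11/\sqrt a)\,\sst$.
\item If the solution is unique, then for every admissible $a$ and $\ell$ we have $\bz_t\to\zs$ in $L^2$ and
\begin{equation}\label{eq:expansion}
\Big\|G(\bz_t)+\bs_t+\frac1t\sum_{k=1}^t\big(\gtil(\zs,\xi_k)-G(\zs)\big)\Big\|_{L^2}=o(t^{-1/2}).
\end{equation}
In particular, $\sqrt t\,(G(\bz_t)+\bs_t)\Rightarrow\mathcal N(0,\Sigma_\star)$ and $t\,\E\|G(\bz_t)+\bs_t\|^2\to\sst^2$.
\end{enumerate}
\end{theorem}

With a unique solution, a root-mean-square residual $\varepsilon$ thus takes $(\sst^2+o(1))\varepsilon^{-2}$ samples. The number of evaluations is three times as large.

\begin{remark}\label{rem:uniform}
No algorithm can make the remainder uniform over problems. Take $d=1$, $r=0$, $z_0=0$ and $\gtil(z,\xi)=\Lambda\xi(z-z^\star)/\sqrt p$, where $\xi\sim\mathrm{Bernoulli}(p)$, $p=1/(2t)$ and $z^\star=\pm D$. Then $\sst=0$ and $G(z)=\Lambda\sqrt p\,(z-z^\star)$. With probability at least $1/2$, the first $t$ sampled operators all vanish. Any output $\hat z$ therefore has $t\,\E G(\hat z)^2\ge\Lambda^2D^2/4$ for one of the two signs.
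\end{remark}

\subsection{Application to Iterates and Games}
By \eqref{eq:expansion}, $\bz_t$ solves a shifted inclusion exactly, and the shift is a sample mean to first order. Its limit law can then be read off from the dependence of the solution on the shift. Both corollaries are proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:iter}
Let Assumptions \ref{asp:1} and \ref{asp:2} hold with a unique solution. Suppose there are $p>0$ and a Borel map $\mathcal D$ such that, for $\mathcal N(0,\Sigma_\star)$-almost every $\bw$,
\begin{equation}\label{eq:deriv}
\tau_k\downarrow0,\quad\bw_k\to\bw,\quad\tau_k\bw_k\in(G+\partial r)(\zs+\bh_k)\quad\text{imply}\quad\tau_k^{-1/p}\bh_k\to\mathcal D(\bw).
\end{equation}
Then $t^{1/(2p)}(\bz_t-\zs)\Rightarrow\mathcal D(\bW)$. Condition \eqref{eq:deriv} holds in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $r=\delta_Z$ for a polyhedron $Z$, $G$ has Jacobian $J$ at $\zs$, and $\bw\in J\bh+\partial\delta_K(\bh)$ has a unique solution $\bh=\mathcal D(\bw)$ for every $\bw$. Here $K$ is the cone of tangent directions to $Z$ at $\zs$ that are orthogonal to $G(\zs)$, and $p=1$.
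\item $r=0$ and $G(\zs+\bh)=\Phi(\bh)+o(\|\bh\|^p)$, where $\Phi$ is a homeomorphism of $\R^d$ that is positively homogeneous of degree $p$. Here $\mathcal D=\Phi^{-1}$.
\end{enumerate}
\end{corollary}

In case (a) with $Z=\R^d$, the limit has the Polyak--Juditsky covariance $J^{-1}\Sigma_\star J^{-\top}$, also when $J$ is skew-symmetric. When strict complementarity fails, $K$ is not a subspace, and we obtain online the kind of limit known for sample average approximation \cite{KR93}. In case (b), $G(z)=z^3$ near the origin gives $t^{1/6}z_t\Rightarrow W^{1/3}$. The algorithm is the same in all these cases.

\begin{corollary}\label{cor:gap}
Let Assumptions \ref{asp:1} and \ref{asp:2} hold with a unique solution, and let $r=\delta_Z$ with $Z$ compact. Then
\[
\limsup_{t\to\infty}\sqrt t\,\E\gap(\bz_t)\le\E\max_{\bu\in Z}\ip{\bW}{\bu}.
\]
For an $m\times n$ matrix game, the right-hand side is at most $(\sqrt{2\log m}+\sqrt{2\log n})\max_i\sqrt{(\Sigma_\star)_{ii}}$.
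\end{corollary}

\subsection{Convergence of the Anchor}
We need only that the anchor converges. No rate is required, and none is available under our assumptions.

\begin{lemma}\label{lem:anchor}
Under Assumptions \ref{asp:1} and \ref{asp:2}, $\sup_t\Lt{\bx_t-\zs}\le C(D+\sst/\Lambda)$ and $\Lt{\bx_t-\zs}\to0$.
\end{lemma}

\subsection{Three Lemmas}\label{sec:three}
Dividing $\gtil$ and $r$ by $8\Lambda$ leaves $\bx_t$ and $\bz_t$ unchanged. In this subsection and Appendix \ref{app:main} we therefore work under Assumptions \ref{asp:1} and \ref{asp:2} with $\Lambda=1/8$ and $\eta_t=t^{-1/2}$. For $m\in(0,\infty]$, define the anchoring force
\[
\Psi_m(\bu)=\big(a+\min\{m,\sqrt{\ell/\|\bu\|}\}\big)\bu,\qquad\Psi_m(0)=0 .
\]
We rescale the residual and the estimator error, and add them to the force:
\begin{equation}\label{eq:scaled}
\bR_t=\sqrt t\,(G(\bz_t)+\bs_t),\quad\be_t=\sqrt t\,(\bv_t-G(\bz_t)),\quad\bff_t=\Psi_{m_t}(\bz_t-\by_t),\quad\bg_t=\bR_t+\be_t+\bff_t .
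\end{equation}
Thus $\bg_t$ measures how far $\bz_t$ is from solving the current estimated and anchored problem. Since $\bR_t+\bW_t=\bg_t-(\be_t-\bW_t)-\bff_t$, proving \eqref{eq:expansion} means showing that three terms vanish.

These requirements pull in opposite directions. A weight $\beta_t=\kappa/t$ makes the first two terms of order $\kappa^{-1/2}$, but the force is then $\kappa\|\bz_t-\by_t\|$. We need $\kappa\to\infty$ and $\kappa\|\bz_t-\by_t\|\to0$, without knowing how fast $\bz_t-\by_t$ tends to zero. Taking $\kappa$ of order $\|\bz_t-\by_t\|^{-1/2}$ achieves both.

For $t\ge t_0$, let
\[
\bff_t^\star=\Psi_\infty(\bz_t-\zs),\qquad\Delta_t=a\|\by_t-\zs\|+3\sqrt{\ell\|\by_t-\zs\|}+\ell/m_t,\qquad U_t=\|\be_t\|+\Delta_t .
\]
Lemma \ref{lem:anchor} gives
\begin{equation}\label{eq:Delta}
\Lt{\Delta_t}\le Ca(\sst+D+\ell),\qquad\Lt{\Delta_t}\to0 .
\end{equation}
The first lemma bounds the residual, the force and the step length in terms of $\bg_t$ and $U_t$.

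\begin{lemma}\label{lem:mono}
For $t\ge t_0$, we have $\|\bff_t-\bff_t^\star\|\le\Delta_t$ and
\[
\max\{\|\bR_t\|,\|\bff_t^\star\|\}\le\|\bg_t\|+U_t,\qquad a\|\bz_t-\zs\|\le\|\bff_t^\star\|,\qquad t\|\bz_{t+1}-\bz_t\|\le\|\bg_t\| .
\]
\end{lemma}

The second lemma compares the estimator error with the noise at the solution. It uses the martingale representation underlying ROOT-SGD \cite{LMWJ22}.

\begin{lemma}\label{lem:est}
We have $\be_t=t^{-1/2}\sum_{k=1}^t\zeta_k$ for martingale differences $\zeta_k$, with $\zeta_k=\nu(\bz_1,\xi_k)$ for $k\le t_0$. For $t\ge t_0$,
\begin{equation}\label{eq:zeta}
\big(\E_t\|\zeta_{t+1}-\nu_{t+1}\|^2\big)^{1/2}\le\frac18\Big(\|\bz_t-\zs\|+\frac{t+1}t\|\bg_t\|\Big)\le\frac{\|\bg_t\|}7+\frac{U_t}{8a}.
\end{equation}
\end{lemma}

The third lemma shows that $\bg_t$ contracts faster near the anchor. Comparing consecutive proximal steps in this way follows \cite{CZ26,KA26}.

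\begin{lemma}\label{lem:contr}
For $t\ge t_0$, there are an $\mathcal F_t$-measurable vector $\bp_t$ and scalar $\kappa_t\le t/16$ such that
\begin{align}
\kappa_t&\ge a+\frac12\min\Big\{m_t,\sqrt{\ell/\|\bz_t-\by_t\|},\sqrt{\ell/\|\bz_{t+1}-\by_t\|}\Big\},\label{eq:kappa}\\
\|\bp_t\|&\le\Big(1-\frac{\kappa_t}{2t}\Big)\|\bg_t\|+\frac{2U_t}t.\label{eq:p}
\end{align}
The vector $\tilde\bg_{t+1}=\bp_t+\zeta_{t+1}/\sqrt{t+1}$ equals $\bg_{t+1}$ unless $t+1$ is a refresh time. In that case $\|\bg_{t+1}-\tilde\bg_{t+1}\|\le\Delta_t+\Delta_{t+1}$.
\end{lemma}

\subsection{Convergence Analysis}
\begin{proof}[Proof sketch of Theorem \ref{th:main}]
Using only $\kappa_t\ge a$, the three lemmas give closed inequalities for $\E\|\bg_t\|^2$ and $\E\|\be_t\|^2$. These yield (i) and (ii). If the solution is unique, (i) implies $\bz_t\to\zs$ in probability, so the force tends to zero and $\kappa_t\to\infty$ in probability. A truncated quadratic potential controls the rare event that $\kappa_t$ is small. This gives $\bg_t\to0$ in $L^2$ without higher moments of the noise.
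\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Local Minimax Optimality}
A lower bound at a single problem is impossible, since an estimator could have the solution built in. Following H\'ajek and Le Cam, as do \cite{DR21,DDJ24}, we ask it to work also for slightly reweighted sampling laws. Let
\[
\mathcal P_n(c)=\{Q:|dQ/dP-1|\le c/\sqrt n\},\qquad G_Q(\bz)=\E_Q\gtil(\bz,\xi).
\]
An \emph{estimator} is any measurable function $(\hat\bz_n,\hat\bs_n)$ of $n$ samples with $\hat\bs_n\in\partial r(\hat\bz_n)$. It may depend on $\gtil$, $r$ and $P$, and its computation is unrestricted. Its local risk, truncated at level $M>0$, is
\[
\mathcal R_n(c,M)=\sup_{Q\in\mathcal P_n(c)}\E_Q\min\big\{M,\ n\|G_Q(\hat\bz_n)+\hat\bs_n\|^2\big\}.
\]

\begin{theorem}\label{th:lam}
Let Assumptions \ref{asp:1} and \ref{asp:2} hold with a unique solution. For every $M>0$ and every sequence of estimators,
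\[
\lim_{c\to\infty}\liminf_{n\to\infty}\mathcal R_n(c,M)\ge\E\min\{M,\|\bW\|^2\}.
\]
The output $(\bz_n,\bs_n)$ of Algorithm \ref{alg:1} satisfies $\lim_n\mathcal R_n(c,M)=\E\min\{M,\|\bW\|^2\}$ for all $c$ and $M$.
\end{theorem}

The common value increases to $\sst^2$ as $M\to\infty$. The operators $G_Q$ are monotone if the sampled operators are, for instance with additive noise or sampled convex-concave losses. In general $G_Q-G$ is only $c\Lambda/\sqrt n$-Lipschitz, so $G_Q$ may be slightly nonmonotone. Both halves of the theorem use the same neighborhoods. With active constraints, the tangent residual can be smaller than the KKT residual, and the lower bound concerns the latter.

\subsection{Necessity of the Multi-Point Oracle}
For nondegenerate problems, efficiency is possible with one evaluation per sample \cite{PJ92}. Under uniqueness alone, even the order $t^{-1/2}$ is lost.

\begin{theorem}\label{th:single}
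Consider any possibly randomized algorithm that observes $G(z)+\xi$ at each query $z\in\R$, with a fresh $\xi\sim\mathcal N(0,1)$, and outputs $\hat z_t$ after $t$ queries. There is a nondecreasing $1$-Lipschitz $G\colon\R\to\R$ with a unique zero such that $\limsup_{t\to\infty}t\,\E G(\hat z_t)^2=\infty$.
\end{theorem}

On the same problem with shared samples, Algorithm \ref{alg:1} has $t\,\E G(z_t)^2\to1$. The proof combines the noisy binary search obstruction of \cite{FSS19} with Baire's theorem, which produces one problem that is hard at infinitely many times. Both theorems are proved in Appendix \ref{app:lower}.

\section{Conclusions}
With a mean-square Lipschitz multi-point oracle, a single-loop anytime method attains the optimal limit law of the KKT residual on every finite-dimensional monotone problem with a unique solution. For several solutions we have proved only the upper bound of Theorem \ref{th:main}(ii), and the exact local minimax value remains open. Rates for the remainder under error bounds are also open. We have not optimized the numerical constants.

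\appendix
\section{Analysis of Algorithm \ref{alg:1}}\label{app:main}
We use the normalization and notation of Section \ref{sec:three}. By induction and Assumption \ref{asp:2}, all iterates have finite second moments.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $t\ge t_0$. By \eqref{eq:zeta},
\begin{equation}\label{eq:zeta2}
\E_t\|\zeta_{t+1}\|^2\le\Big(\sst+\frac{\|\bg_t\|}7+\frac{U_t}{8a}\Big)^2\le3\sst^2+\frac{\|\bg_t\|^2}{16}+\frac{U_t^2}{16a^2}.
\end{equation}
The right-hand side of \eqref{eq:p} is a convex combination of $\|\bg_t\|$ and $4U_t/\kappa_t$. Hence $\|\bp_t\|^2\le(1-\frac{\kappa_t}{2t})\|\bg_t\|^2+\frac{8U_t^2}{at}$. Since $\E_t\zeta_{t+1}=0$ and $\kappa_t\ge a\ge16$, we obtain
\begin{equation}\label{eq:rec}
\E\|\tilde\bg_{t+1}\|^2\le\E\Big[\Big(1-\frac{\kappa_t}{3t}\Big)\|\bg_t\|^2\Big]+\frac1t\Big(3\sst^2+\frac9a\E U_t^2\Big).
\end{equation}
If $t+1$ is a refresh time, then $\E\|\bg_{t+1}\|^2\le2\E\|\tilde\bg_{t+1}\|^2+\epsilon_t$, where $\epsilon_t=2\E(\Delta_t+\Delta_{t+1})^2\to0$.

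\emph{Part (i).} Put $V=a(\sst+D+\ell)$. We have
\[
\|G(\bz_1)+\bs_1\|\le(\Lambda+\gamma_0^{-1})\|\bx_1-\bz_0\|+\|\nu(\bz_0,\xi_0)\|.
\]
With Lemma \ref{lem:anchor} and $t_0=32a$, this shows that $\bR_k$ and $\zeta_k$ for $k\le t_0$, and also $\bg_{t_0}$, have $L^2$ norms at most $CV$.

Fix $n\ge t_0$ and let $Y=\max_{t\le n}\E\|\be_t\|^2$. By \eqref{eq:Delta}, $\E U_t^2\le2Y+CV^2$ for $t_0\le t\le n$. Lemma \ref{lem:scalar}, applied to \eqref{eq:rec} with $c=a/3$, gives $\E\|\bg_t\|^2\le CV^2+270Y/a^2$ in the same range. Since $\E\|\be_t\|^2=\frac1t\sum_{k\le t}\E\|\zeta_k\|^2$, inequality \eqref{eq:zeta2} gives $Y\le CV^2+17Y/a^2$. Thus $Y\le CV^2$ for every $n$. It follows that $\bg_t$ and $U_t$ are bounded by $CV$ in $L^2$, and Lemma \ref{lem:mono} proves (i).

\emph{Part (ii).} Define the finite numbers
\[
\bar g=\limsup_t\Lt{\bg_t},\qquad\bar e=\limsup_t\Lt{\be_t},\qquad\bar\mu=\limsup_t\Lt{\zeta_t-\nu_t}.
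\]
Orthogonality of martingale differences gives
\begin{equation}\label{eq:eW}
\limsup_t\Lt{\be_t-\bW_t}\le\bar\mu .
\end{equation}
By \eqref{eq:Delta}, $\limsup_t\Lt{U_t}=\bar e$. The limit form of Lemma \ref{lem:scalar} and \eqref{eq:zeta2} yield
\[
\bar g^2\le\frac{45\sst^2}a+\frac{135\bar e^2}{a^2},\qquad\bar e^2\le3\sst^2+\frac{\bar g^2}{16}+\frac{\bar e^2}{16a^2}.
\]
Substituting the first inequality into the second and using $a\ge16$ gives $\bar e\le2\sst$. The first then gives $\bar g\le9\sst/\sqrt a$, and \eqref{eq:zeta} gives $\bar\mu\le2\sst/\sqrt a$. Since $\Lt{\bW_t}=\sst$, Lemma \ref{lem:mono} and \eqref{eq:eW} imply
\[
\limsup_t\Lt{\bR_t}\le\bar g+\sst+\bar\mu\le(1+11/\sqrt a)\sst.
\]

\emph{Part (iii).} By (i) and Lemma \ref{lem:unique}, $\bz_t\to\zs$ in probability. Also $\by_t\to\zs$ in $L^2$ and $m_t\to\infty$. Consequently $\bff_t^\star\to0$ and, by \eqref{eq:kappa}, $\kappa_t\to\infty$, both in probability. The variables $\|\bW_t\|^2$ converge in law to $\|\bW\|^2$ and have the same mean, so they are uniformly integrable. We prove $\bar g=0$ in three steps.

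\emph{Step 1: the estimator error.} Lemma \ref{lem:mono} implies
\[
\|\bff_t^\star\|\le\|\bg_t\|+\|\be_t-\bW_t\|+\Delta_t+\min\{\|\bW_t\|,\|\bff_t^\star\|\}.
\]
The last term tends to zero in $L^2$ by uniform integrability. Hence
\begin{equation}\label{eq:fbar}
\limsup_t\Lt{\bff_t^\star}\le\bar g+\bar\mu .
\end{equation}
The first inequality in \eqref{eq:zeta}, with $\|\bz_t-\zs\|\le\|\bff_t^\star\|/16$, now gives $\bar\mu\le\frac18(\frac{\bar g+\bar\mu}{16}+\bar g)$. Therefore
\begin{equation}\label{eq:s1}
\bar\mu\le\bar g/7 .
\end{equation}

\emph{Step 2: reduction to the tail of $\bg_t$.} For $M>0$, let $\phi_M(\bg)=(\|\bg\|-M)_+^2$ and $\bar\phi_M=\limsup_t\E\phi_M(\bg_t)$. Fix $\kappa\ge6$. Since $\|\bg\|^2\le2M^2+2\phi_M(\bg)$ and $\Pr(\kappa_t<\kappa)\to0$,
\[
\limsup_t\E\big[\|\bg_t\|^2\mathbf 1_{\{\kappa_t<\kappa\}}\big]\le2\bar\phi_M .
\]
Insert $\kappa_t\ge\kappa-\kappa\mathbf 1_{\{\kappa_t<\kappa\}}$ into \eqref{eq:rec} and apply Lemma \ref{lem:scalar} with $c=\kappa/3$. This gives $\bar g^2\le10\bar\phi_M+\frac{15}\kappa(3\sst^2+9\bar e^2/a)$. Letting $\kappa\to\infty$,
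\begin{equation}\label{eq:s2}
\bar g^2\le10\bar\phi_M\qquad\text{for every }M>0.
\end{equation}

\emph{Step 3: the tail.} Write $o_M(1)$ for terms that tend to zero as $M\to\infty$, uniformly in $t$. The function $\phi_M$ is the squared distance to a ball. It vanishes on that ball and has a $2$-Lipschitz gradient. With $\bh=\zeta_{t+1}/\sqrt{t+1}$ and $\mathcal A_t=\{\|\bp_t\|+\|\bh\|>M\}$, we get
\[
\phi_M(\tilde\bg_{t+1})\le\phi_M(\bp_t)+\ip{\nabla\phi_M(\bp_t)}{\bh}+\|\bh\|^2\mathbf 1_{\mathcal A_t}.
\]
The inner product has mean zero. The $L^2$ bounds from part (i) give $\Pr(\mathcal A_t)=o_M(1)$. Since $\|\nu_{t+1}\|^2$ has a fixed integrable law, $\E[\|\nu_{t+1}\|^2\mathbf 1_{\mathcal A_t}]=o_M(1)$. Thus
\[
\E\phi_M(\tilde\bg_{t+1})\le\E\phi_M(\bp_t)+\frac2t\big(\E\|\zeta_{t+1}-\nu_{t+1}\|^2+o_M(1)\big).
\]
By \eqref{eq:p} and $\kappa_t\ge a\ge16$, we have $\|\bp_t\|\le(1-\frac a{2t})\|\bg_t\|+\frac a{2t}\cdot\frac{U_t}4$. The function $s\mapsto(s-M)_+^2$ is convex and nondecreasing, so
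\[
\phi_M(\bp_t)\le\Big(1-\frac a{2t}\Big)\phi_M(\bg_t)+\frac a{2t}\Big(\frac{U_t}4-M\Big)_+^2 .
\]
Moreover,
\[
(U_t/4-M)_+^2\le\tfrac18(\|\be_t-\bW_t\|+\Delta_t)^2+2(\|\bW_t\|-M)_+^2,
\]
and the last term has mean $o_M(1)$ by uniform integrability. At refresh times, $\E\phi_M(\bg_{t+1})\le2\E\phi_M(\tilde\bg_{t+1})+\epsilon_t$, because $\sqrt{\phi_M}$ is $1$-Lipschitz. Lemma \ref{lem:scalar} with $c=a/2$, together with \eqref{eq:eW}, gives
\begin{equation}\label{eq:s3}
\bar\phi_M\le5\Big(\frac18+\frac4a\Big)\bar\mu^2+o_M(1)\le2\bar\mu^2+o_M(1).
\end{equation}

Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} and letting $M\to\infty$ gives $\bar g^2\le\frac{20}{49}\bar g^2$. Hence $\bar g=\bar\mu=0$. By \eqref{eq:fbar} and Lemma \ref{lem:mono}, $\bff_t\to0$ and $\bz_t\to\zs$ in $L^2$. Finally, $\bR_t+\bW_t=\bg_t-(\be_t-\bW_t)-\bff_t\to0$ in $L^2$, which is \eqref{eq:expansion}. The remaining claims follow from $\Lt{\bW_t}=\sst$ and the central limit theorem.
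\end{proof}

\subsection{Proof of Lemma \ref{lem:anchor}}
\begin{proof}
Set $\bx_0=\bz_0$ and $\alpha_t=2/(t+2)$. Assumption \ref{asp:2} gives $\E\|\nu(\bz,\xi)\|^2\le B^2\|\bz-\bz_0\|^2+\sigma^2$ with $B=2\Lambda$ and $\sigma^2=2(\sst+\Lambda D)^2$. The sequence $\bx_t$ is Algorithm~1 of \cite{KA26} with this $B$, with $L=\Lambda$, and with their anchoring parameter equal to $2$. Let $\bar\bx_t$ be the same recursion with $G$ in place of $\gtil$. Lemmas 2.5--2.7 of \cite{KA26} give, for $t\ge1$,
\[
\|\bar\bx_t-\zs\|\le\tfrac32D,\qquad\min_{\bs\in\partial r(\bar\bx_t)}\|G(\bar\bx_t)+\bs\|\le\frac{C\Lambda D}{t^{1/4}},\qquad\E\|\bx_t-\bar\bx_t\|^2\le\frac{C(\sigma^2+B^2D^2)}{\Lambda^2\sqrt{t+2}}.
\]
This proves the uniform bound. It remains to show $\bar\bx_t\to\zs$, for which we use the classical argument for Halpern's iteration.

The sequence $\bar\bx_t$ is bounded. Its cluster points lie in $S$, because $G+\partial r$ has a closed graph. As $\zs$ is the projection of $\bz_0$ onto $S$, we get $\limsup_t\ip{\bar\bx_t-\zs}{\bz_0-\zs}\le0$. Let
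\[
\bq_t=(1-\alpha_t)(\bar\bx_t-\zs)-\gamma_t(G(\bar\bx_t)-G(\zs)).
\]
Then $\bq_t-(\bar\bx_t-\zs)\to0$, and monotonicity gives $\|\bq_t\|^2\le(1-\alpha_t+\gamma_t^2\Lambda^2)\|\bar\bx_t-\zs\|^2$. Using $\zs=\prox_{\gamma_tr}(\zs-\gamma_tG(\zs))$,
\[
\|\bar\bx_{t+1}-\zs\|^2\le\|\bq_t+\alpha_t(\bz_0-\zs)\|^2\le(1-\alpha_t)\|\bar\bx_t-\zs\|^2+\alpha_t\theta_t,
\]
where $\theta_t=\frac94D^2\Lambda^2\gamma_t^2/\alpha_t+2\ip{\bq_t}{\bz_0-\zs}+\alpha_tD^2$. Since $\limsup_t\theta_t\le0$ and $\sum_t\alpha_t=\infty$, we conclude that $\bar\bx_t\to\zs$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mono}}
\begin{proof}
Lemma \ref{lem:psi} gives
\begin{equation}\label{eq:force}
\|\Psi_{m_t}(\bz-\by_t)-\Psi_\infty(\bz-\zs)\|\le\Delta_t\qquad\text{for every }\bz,
\end{equation}
and in particular $\|\bff_t-\bff_t^\star\|\le\Delta_t$. The vector $\bff_t^\star$ is $\bz_t-\zs$ times a scalar that is at least $a$. Thus $a\|\bz_t-\zs\|\le\|\bff_t^\star\|$, and monotonicity of $G+\partial r$ gives $\ip{\bR_t}{\bff_t^\star}\ge0$. Therefore
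\[
\max\{\|\bR_t\|,\|\bff_t^\star\|\}\le\|\bR_t+\bff_t^\star\|=\|\bg_t-\be_t+\bff_t^\star-\bff_t\|\le\|\bg_t\|+U_t .
\]
Finally, $\bz_t=\prox_{\eta_tr}(\bz_t+\eta_t\bs_t)$ and $\bz_{t+1}=\prox_{\eta_tr}(\bz_t-\bff_t/t-\eta_t\bv_t)$. The two arguments differ by $\bg_t/t$, so nonexpansiveness proves the last claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
The update of $\bv_k$ can be written as
\[
k(\bv_k-G(\bz_k))=(k-1)(\bv_{k-1}-G(\bz_{k-1}))+\zeta_k,\qquad\zeta_k=k\,\nu(\bz_k,\xi_k)-(k-1)\nu(\bz_{k-1},\xi_k).
\]
Both $\bz_k$ and $\bz_{k-1}$ are $\mathcal F_{k-1}$-measurable, so $\E_{k-1}\zeta_k=0$. Summing gives the representation, and the formula for $k\le t_0$ follows from $\bz_k=\bz_1$. Next,
\[
\zeta_{t+1}-\nu_{t+1}=\big[\nu(\bz_t,\xi_{t+1})-\nu(\zs,\xi_{t+1})\big]+(t+1)\big[\nu(\bz_{t+1},\xi_{t+1})-\nu(\bz_t,\xi_{t+1})\big].
\]
Assumption \ref{asp:2} with $\Lambda=1/8$ and the bound $t\|\bz_{t+1}-\bz_t\|\le\|\bg_t\|$ give the first inequality in \eqref{eq:zeta}. The second follows from $\|\bz_t-\zs\|\le(\|\bg_t\|+U_t)/a$ and $1+\frac1t+\frac1a\le\frac87$.
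\end{proof}

\subsection{Proof of Lemma \ref{lem:contr}}
\begin{proof}
Let $q=\sqrt{1+1/t}$ and
\[
\bd=t(\bz_t-\bz_{t+1})=\sqrt t\,(\bv_t+\bs_{t+1})+\bff_t,\qquad\bh=\sqrt t\,(G(\bz_{t+1})-G(\bz_t)).
\]
Apply Lemma \ref{lem:psi} to the segment from $\bz_t-\by_t$ to $\bz_{t+1}-\by_t$. It gives a symmetric matrix $K_t$ and a scalar $\kappa_t$ satisfying \eqref{eq:kappa}, with
\[
\Psi_{m_t}(\bz_{t+1}-\by_t)=\bff_t-K_t\bd/t,\qquad\kappa_tI\preceq K_t\preceq2\kappa_tI.
\]
Since $t\ge32a\ge512$, we have $\kappa_t\le a+\sqrt t/2\le t/16$. Define
\[
\tilde\bg_{t+1}=\sqrt{t+1}\,(\bv_{t+1}+\bs_{t+1})+\Psi_{m_t}(\bz_{t+1}-\by_t).
\]
This equals $\bg_{t+1}$ unless $t+1$ is a refresh time. In that case \eqref{eq:force} bounds the difference by $\Delta_t+\Delta_{t+1}$.

The recursion in the proof of Lemma \ref{lem:est} gives
\[
\bv_{t+1}-\bv_t=\frac{\bh}{\sqrt t}+\frac{\zeta_{t+1}-\be_t/\sqrt t}{t+1}.
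\]
Substituting, we find $\tilde\bg_{t+1}=\bp_t+\zeta_{t+1}/\sqrt{t+1}$ with the $\mathcal F_t$-measurable vector
\[
\bp_t=\Big[q(\bd+\bh)-\frac{K_t\bd}t\Big]-(q-1)\bff_t-\frac{\be_t}{\sqrt{t(t+1)}}.
\]
Monotonicity gives $\ip{\bd}{\bh}\le0$, and Lipschitz continuity gives $\|\bh\|\le\|\bd\|/(8\sqrt t)$. Hence
\[
q^2\|\bd+\bh\|^2\le\Big(1+\frac2t\Big)\|\bd\|^2,\qquad\ip{\bd+\bh}{K_t\bd}\ge\kappa_t\Big(1-\frac1{4\sqrt t}\Big)\|\bd\|^2.
\]
Using $q\ge1$, $16\le\kappa_t\le t/16$ and $t\ge512$, the squared norm of the bracket is at most
\begin{align*}
\Big[1+\frac2t-\frac{2\kappa_t}t\Big(1-\frac1{4\sqrt t}\Big)+\frac{4\kappa_t^2}{t^2}\Big]\|\bd\|^2
&\le\Big[1-\frac{\kappa_t}t\Big(2-\frac18-\frac1{40}-\frac14\Big)\Big]\|\bd\|^2\\
&\le\Big(1-\frac{3\kappa_t}{4t}\Big)^2\|\bd\|^2 .
\end{align*}
Lemma \ref{lem:mono} gives $\|\bd\|\le\|\bg_t\|$ and $\|\bff_t\|\le\|\bg_t\|+2U_t$. Since $q-1\le1/(2t)$,
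\[
\|\bp_t\|\le\Big(1-\frac{3\kappa_t}{4t}+\frac1{2t}\Big)\|\bg_t\|+\frac{2U_t}t,
\]
which implies \eqref{eq:p}.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV98} in the following form. Let $(Q_\theta)$ be differentiable in quadratic mean at $0\in\R^k$ with identity Fisher information. Let $B$ be a matrix, and let $\mathcal L\ge0$ have convex, symmetric sublevel sets. Then any statistics $\bT_n$ of $n$ samples satisfy
\begin{equation}\label{eq:lam}
\sup_{I\subset\R^k\text{ finite}}\ \liminf_n\ \max_{\bh\in I}\ \E_{Q_{\bh/\sqrt n}}\mathcal L(B\bh-\bT_n)\ge\int\mathcal L\,d\mathcal N(0,BB^\top).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lam}]
Let $\mathcal L(\bw)=\min\{M,\|\bw\|^2\}$, which is $2\sqrt M$-Lipschitz.

\emph{Lower bound.} We may assume $\Sigma_\star\ne0$. Let $\varphi(\xi)\in\R^k$ be bounded, with mean zero and identity covariance under $P$. For small $\theta$, set $dQ_\theta=(1+\ip{\theta}{\varphi})dP$. This family satisfies the hypothesis of \eqref{eq:lam}, and
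\[
G_{Q_\theta}(\bz)=G(\bz)+B(\bz)\theta,\qquad B(\bz)=\E[\nu(\bz,\xi)\varphi(\xi)^\top].
\]
The matrix $B(\bz)$ is Lipschitz in $\bz$. Put $B_\star=B(\zs)$ and $\bT_n=-\sqrt n\,(G(\hat\bz_n)+\hat\bs_n)$. The loss of the estimator under $Q_{\bh/\sqrt n}$ is $\mathcal L(B(\hat\bz_n)\bh-\bT_n)$. To use \eqref{eq:lam}, we must replace $B(\hat\bz_n)$ by $B_\star$, although $\hat\bz_n$ need not be consistent.

Fix $\bh$ and an integer $m\ge2$, and let $\bh_j=(1+j/m^2)\bh$ for $j=1,\dots,m$. Suppose $\|B(\hat\bz_n)\bh_j-\bT_n\|<\sqrt M$ for two different indices. Subtracting gives $\|B(\hat\bz_n)\bh\|\le2m^2\sqrt M$, and hence $\|\bT_n\|\le5m^2\sqrt M$. Lemma \ref{lem:unique} then gives $\|\hat\bz_n-\zs\|\le\omega(5m^2\sqrt{M/n})\to0$. If there are no two such indices, at least $m-1$ of the losses equal $M$. In both cases,
\[
\frac1m\sum_{j=1}^m\mathcal L(B(\hat\bz_n)\bh_j-\bT_n)\ge\mathcal L(B_\star\bh-\bT_n)-\frac{M+2\sqrt M\|B_\star\bh\|}m-o(1),
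\]
where the $o(1)$ is deterministic and vanishes as $n\to\infty$.

For large $n$, the $\chi^2$ divergence of $Q_{\bh_j/\sqrt n}$ from $Q_{\bh/\sqrt n}$ is at most $2\|\bh\|^2/(m^2n)$. By Pinsker's inequality, their $n$-fold products are within $\|\bh\|/m$ in total variation. All these laws belong to $\mathcal P_n(c)$ when $c\ge2\|\bh\|\sup\|\varphi\|$. For such $c$, taking expectations gives
\[
\mathcal R_n(c,M)\ge\E_{Q_{\bh/\sqrt n}}\mathcal L(B_\star\bh-\bT_n)-O(1/m)-o(1).
\]
Take the maximum over $\bh$ in a finite set, then let $n\to\infty$ and $m\to\infty$. By \eqref{eq:lam},
\[
\lim_{c\to\infty}\liminf_n\mathcal R_n(c,M)\ge\int\mathcal L\,d\mathcal N(0,B_\star B_\star^\top).
\]
The matrix $B_\star B_\star^\top$ is the covariance of $B_\star\varphi$, which is the coordinatewise $L^2$ projection of $\nu(\zs,\cdot)$ onto the span of the coordinates of $\varphi$. Choose these coordinates as an orthonormal basis for the span of the centered truncations of the coordinates of $\nu(\zs,\cdot)$. As the truncation level grows, $B_\star B_\star^\top\to\Sigma_\star$. This proves the lower bound.

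\emph{Attainment.} Take any sequence $Q_n\in\mathcal P_n(c)$. The likelihood ratio of $(\xi_0,\dots,\xi_n)$ has second moment at most $(1+c^2/n)^{n+1}\le e^{2c^2}$ under $P$. By Cauchy--Schwarz, events of vanishing $P$-probability have vanishing $Q_n$-probability. Theorem \ref{th:main}(iii) thus gives $\bz_n\to\zs$ and $\sqrt n\,(G(\bz_n)+\bs_n)+\bW_n\to0$ in $Q_n$-probability.

The map $\sqrt n\,(G_{Q_n}-G)$ is $c\Lambda$-Lipschitz, and its value at $\zs$ is $\E_{Q_n}\bW_n$. Hence
\[
\sqrt n\,(G_{Q_n}(\bz_n)+\bs_n)+(\bW_n-\E_{Q_n}\bW_n)\to0\quad\text{in $Q_n$-probability}.
\]
Since $dQ_n/dP\to1$ uniformly, the Lindeberg--Feller theorem gives $\bW_n-\E_{Q_n}\bW_n\Rightarrow\bW$ under $Q_n$. The risk at $Q_n$ therefore tends to $\E\mathcal L(\bW)$. The sequence $Q_n$ was arbitrary, so the supremum has the same limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
Let $\mathcal M$ be the set of nondecreasing $1$-Lipschitz functions on $\R$ with limits $\pm1$ at $\pm\infty$. It is complete in the supremum norm. The Kullback--Leibler divergence between the laws of $t$-query transcripts under $G$ and $G'$ is at most $t\|G-G'\|_\infty^2/2$. Hence $\rho_t(G)=t\,\E_GG(\hat z_t)^2$ is continuous on $\mathcal M$, and the sets $\mathcal M_k=\{G:\sup_t\rho_t(G)\le k\}$, $k=1,2,\dots$, are closed.

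We show that $\mathcal M_k$ has empty interior. Fix $G\in\mathcal M$, a zero $z^\circ$ of $G$, and $h>0$. Let $G'(z)$ equal $G(z)$ for $z\le z^\circ$, zero on $[z^\circ,z^\circ+h]$, and $G(z-h)$ afterwards. Put $\varepsilon=\sqrt{2k/t}$ for a large $t$. Place $m=\lfloor h/(2\varepsilon)\rfloor$ disjoint intervals $I_i=(c_i-\varepsilon,c_i+\varepsilon)$ in $[z^\circ,z^\circ+h]$, and define
\[
G_0=(1-\varepsilon)G',\qquad G_i(z)=G_0(z)+\max\{-\varepsilon,\min\{\varepsilon,z-c_i\}\},\quad i=1,\dots,m.
\]
For $i\ge1$ we have $G_i\in\mathcal M$, $\|G_i-G\|_\infty\le h+2\varepsilon$, and $|G_i|\ge\varepsilon$ outside $I_i$.

Some $i$ satisfies $\Pr_{G_0}(\hat z_t\in I_i)\le1/m$. Since $\|G_i-G_0\|_\infty\le\varepsilon$, each factor of the Gaussian likelihood ratio has conditional second moment at most $e^{\varepsilon^2}$ under $G_0$. Cauchy--Schwarz gives $\Pr_{G_i}(\hat z_t\in I_i)\le\sqrt{e^{2k}/m}$. Thus $\rho_t(G_i)\ge2k(1-\sqrt{e^{2k}/m})>k$ for large $t$. As $h$ was arbitrary, $G$ is not an interior point of $\mathcal M_k$.

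The functions whose zero set has length at least $1/k$ also form a closed subset of $\mathcal M$. It has empty interior, because $(1-\varepsilon)G+\varepsilon\tanh$ is strictly increasing and belongs to $\mathcal M$. By Baire's theorem, some $G\in\mathcal M$ avoids all these sets and all $\mathcal M_k$. It has a unique zero and $\sup_t\rho_t(G)=\infty$. Each $\rho_t(G)$ is finite, so the limit superior is infinite.
\end{proof}

\section{Deferred Proofs for Corollaries}\label{app:cor}
Here $\bR_t=\sqrt t\,(G(\bz_t)+\bs_t)$ in the original scale.

\begin{proof}[Proof of Corollary \ref{cor:iter}]
By Theorem \ref{th:main}(iii) and Skorokhod's representation, there are copies of $\bR_t$ that converge almost surely to a copy of $\bW$. On an extension of that space, draw $\bz_t$ from its conditional law given $\bR_t$. Then $\bR_t/\sqrt t\in(G+\partial r)(\bz_t)$ almost surely, and \eqref{eq:deriv} with $\tau_t=t^{-1/2}$ gives the limit law.

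To verify \eqref{eq:deriv} in the two cases, note that $\bh_k\to0$ by Lemma \ref{lem:unique}. In case (a), the reduction lemma \cite[Lemma 2E.4]{DR14} states that, for all sufficiently small $\bh$ and $\bv$,
\[
-G(\zs)+\bv\in\partial\delta_Z(\zs+\bh)\iff\bv\in\partial\delta_K(\bh).
\]
Hence $\tau_k\bw_k\in J\bh_k+o(\|\bh_k\|)+\partial\delta_K(\bh_k)$. The graph of $\partial\delta_K$ is a closed cone. If $\|\bh_k\|/\tau_k\to\infty$ along a subsequence, dividing by $\|\bh_k\|$ produces a unit vector with $0\in J\bh+\partial\delta_K(\bh)$. This contradicts uniqueness for $\bw=0$. So $\bh_k/\tau_k$ is bounded, and each of its cluster points equals $\mathcal D(\bw)$.

In case (b), $\|\Phi(\bh)\|\ge c\|\bh\|^p$ for some $c>0$. Thus $\tau_k^{-1/p}\bh_k$ is bounded, and each of its cluster points solves $\Phi(\bh)=\bw$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
Since $\ip{\bs_t}{\bz_t-\bu}\ge0$ for all $\bu\in Z$,
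\[
\sqrt t\gap(\bz_t)\le\max_{\bu\in Z}\ip{\bR_t}{\bz_t-\bu}\le\max_{\bu\in Z}\ip{\bW_t}{\bu-\zs}+\|\bR_t\|\|\bz_t-\zs\|+\operatorname{diam}(Z)\|\bR_t+\bW_t\|.
\]
The last two terms tend to zero in $L^1$ by Theorem \ref{th:main}. The first is bounded in $L^2$ and converges in law, so its mean tends to $\E\max_{\bu\in Z}\ip{\bW}{\bu}$. For a product of two simplices, apply the standard bound on a maximum of Gaussian variables to each block.
\end{proof}

\section{Technical Results}
\begin{lemma}\label{lem:psi}
Let $m<\infty$ and $\bu,\bu'\in\R^d$. Then $\Psi_m(\bu')-\Psi_m(\bu)=K(\bu'-\bu)$ for a symmetric matrix $K$ with $\kappa I\preceq K\preceq2\kappa I$, where
\[
a+\tfrac12\min\big\{m,\sqrt{\ell/\|\bu\|},\sqrt{\ell/\|\bu'\|}\big\}\le\kappa\le a+\tfrac m2 .
\]
Moreover, $\|\Psi_m(\bu')-\Psi_m(\bu)\|\le a\|\bu'-\bu\|+3\sqrt{\ell\|\bu'-\bu\|}$ and $\|\Psi_m(\bu)-\Psi_\infty(\bu)\|\le\ell/m$.
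\end{lemma}
\begin{proof}
Let $w(\bu)=\min\{m,\sqrt{\ell/\|\bu\|}\}$. The map $\Psi_m$ is continuous. Its Jacobian is $(a+m)I$ inside the ball of radius $\ell/m^2$, and $aI+w(\bu)\big(I-\frac{\bu\bu^\top}{2\|\bu\|^2}\big)$ outside. In both regions the eigenvalues lie in $[a+w/2,a+w]$, and a segment meets the boundary sphere in at most two points. Take $K$ and $\kappa$ to be the averages of the Jacobian and of $a+w/2$ along the segment. If $\bu=\bu'$, take $K=\kappa I$. The bounds on $\kappa$ hold because the norm is largest at an endpoint.

Parametrize the segment by arc length $s\in[0,h]$, where $h=\|\bu'-\bu\|$. The norm at parameter $s$ is at least $|s-s_0|$ for some $s_0\in\R$. Hence the integral of $w$ is at most $2\int_0^{h/2}\sqrt{\ell/s}\,ds\le3\sqrt{\ell h}$. Finally, $\Psi_m$ and $\Psi_\infty$ differ only inside the ball, and there by at most $\sqrt{\ell\|\bu\|}\le\ell/m$.
\end{proof}

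The next fact is standard in finite dimensions.

\begin{lemma}\label{lem:unique}
Let $G+\partial r$ be maximally monotone with the unique zero $\zs$. Then, as $\varepsilon\downarrow0$,
\[
\omega(\varepsilon):=\sup\{\|\bz-\zs\|:\ \|G(\bz)+\bs\|\le\varepsilon\text{ for some }\bs\in\partial r(\bz)\}\to0.
\]
\end{lemma}
\begin{proof}
Otherwise there are $\rho>0$ and $\bw_k\in(G+\partial r)(\bz_k)$ with $\bw_k\to0$ and $\|\bz_k-\zs\|\ge\rho$. Let $\theta_k=\rho/\|\bz_k-\zs\|$ and $\bz_k'=(1-\theta_k)\zs+\theta_k\bz_k$. Along a subsequence, $\bz_k'\to\bz'\ne\zs$. For any $\bb\in(G+\partial r)(\bu)$, monotonicity gives
\[
\ip{\bb}{\bu-\bz_k'}=(1-\theta_k)\ip{\bb}{\bu-\zs}+\theta_k\ip{\bb}{\bu-\bz_k}\ge\theta_k\ip{\bw_k}{\bu-\bz_k}\to0 .
\]
By maximality $\bz'$ is a zero, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $T$ be a refresh time, $2\le c\le T$, and $b,\epsilon\ge0$. Suppose nonnegative numbers satisfy $\tilde u_{t+1}\le(1-c/t)u_t+b/t$ for $T\le t<n$. Suppose also that $u_{t+1}\le2\tilde u_{t+1}+\epsilon$ when $t+1$ is a refresh time, and $u_{t+1}=\tilde u_{t+1}$ otherwise. If $2^kT\le n<2^{k+1}T$, then
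\[
u_n\le2^{-k}u_T+5b/c+2\epsilon .
\]
Consequently, if $c\ge2$ and the hypotheses hold for all large $t$ with nonnegative $b_t$ and $\epsilon_t\to0$ in place of $b$ and $\epsilon$, then $\limsup_tu_t\le(5/c)\limsup_tb_t$.
\end{lemma}
\begin{proof}
We have $\tilde u_{t+1}-b/c\le(1-c/t)(u_t-b/c)$. For a refresh time $T'\ge T$, this gives $u_t\le u_{T'}+b/c$ on $[T',2T')$. Since $\prod_{t=T'}^{2T'-1}(1-c/t)\le2^{-c}\le1/4$, it also gives $u_{2T'}\le u_{T'}/2+2b/c+\epsilon$. Iterating proves the first claim. For the second, let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\end{document}
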